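# Sharing the Labeling Cost among Multiple Target Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several target models learn from the same actively queried labels, every group of models has its own query complexity. We ask which set functions arise in this way, and whether the cost can be divided so that no group would do much better alone. At high confidence, the functions that arise are exactly the monotone subadditive ones, up to scaling and an arbitrarily small relative error. At constant per-model confidence they are the fractionally subadditive ones, up to constant factors in the cost and the failure probability. We then show that $k$ models can always be served with failure probability $2\delta$ while no group pays more than $(1+o(1))\ln\min\{k,1/\delta\}$ times its own cost at failure probability $\delta$. This factor is optimal, including its leading constant, even if the joint learner is allowed any fixed multiple of the excess error. For distributions without atoms, a constant multiple of the excess error $\varepsilon$ brings the factor down to $O(\sqrt{d\ln(1/\varepsilon)})$, where $d$ is the VC dimension.

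**Index Terms**—Machine learning, active learning, query complexity, cost sharing.

## 1 Introduction

Annotation is often the main expense in building a classifier, and active learning (AL) reduces it by choosing which examples to label. A label that has been bought can also be reused by any number of models. Huang, Li and Tang [11] combine these two savings in *active learning for multiple target models*, where one sequence of queries must yield a nearly optimal hypothesis in each of $k$ hypothesis spaces.

They observe that passive learning for $k$ models costs no more than it does for the hardest one, whereas the obvious bound for AL is the sum of the individual costs. Much can happen between the maximum and the sum. Some models need the same labels and others do not, so the query complexity is a function of the *set* of models being served. The shape of this function matters when the models belong to different teams, because a group that is charged far more than it would spend alone will leave. This leads us to ask: "*Which set functions are query complexities of multiple target models, and can the labels always be paid for without overcharging any group?*"

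We answer both parts in the agnostic setting of [11, Definition 2]. That definition bounds the failure probability of each model separately, and this detail turns out to determine the answer. Our contributions are the following.

1) We show that the cost can be divided so that no group is overcharged by more than a factor $(1+o(1))\ln\min\{k,1/\delta\}$, if the joint learner may fail with probability $2\delta$ in place of $\delta$. For constant $\delta$, the factor does not depend on the number of models.

2) We characterize the possible cost functions at high and at constant confidence. One consequence is that no submodular formula, such as a sum of maximum per-model scores, approximates them in general within a factor $o(\sqrt k)$.

3) We prove a matching lower bound on the overcharge. It holds on a uniformly distributed pool, and it persists when the accuracy of the joint learner is relaxed by any constant factor. The main step is to build hypothesis spaces in which many different hypotheses are nearly tied whatever the labels are.

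4) For distributions without atoms, we give a one-shot learner whose overcharge is independent of $k$ and *decreases* as the confidence grows.

Section 2 discusses earlier work. Section 3 defines the problem and proves the upper bound. Section 4 characterizes the cost functions, and Section 5 proves the lower bound. Section 6 treats distributions without atoms, and Section 7 concludes.

## 2 Related Work

### 2.1 Active Learning with Shared Labels

When one of the models contains the target, [11] reduces the problem to learning the union of the hypothesis spaces. Its general agnostic bound is a sum over the models. For regression, Huang *et al.* [10] sample each example according to its largest Lewis weight among the models, and the sum of these maxima governs their bound. For a single model, Katz-Samuels *et al.* [13] and Price and Zhou [15] give guarantees that adapt to the data distribution. None of these works studies how the optimal costs of different groups of models are related.

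Incentives have been considered for agents who hold different data. Blum *et al.* [3] study equilibria in collaborative passive learning. Cohen and Shao [6] design Bayesian AL protocols in which no single agent loses by joining. We consider different hypothesis spaces on common data, and we protect every group of agents.

### 2.2 Joint Complexity and Cost Sharing

The closest earlier result is due to Drucker [7]. He shows that every integer-valued monotone subadditive function, positive on nonempty sets, is approximately proportional to the joint deterministic decision tree complexity of some family of Boolean functions. We borrow his idea of giving each group its own block of input. His theorem does not cover our setting. Our learners are randomized, the only available task is approximate risk minimization, and the characterization changes at constant per-model confidence.

The link between stable prices and fractional covers is classical; see Jain and Mahdian [12] and Feige [8]. With Chvátal's analysis of set cover [5], it gives the factor $1+\ln k$ for every monotone subadditive cost. To our knowledge, this was the best available bound for multiple target models, and no lower bound was known.

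## 3 Query Complexity of Coalitions

### 3.1 Notations and Definitions

Let $\mathcal D_X$ be a distribution on $\mathcal X$, and let $\mathcal C_1,\dots,\mathcal C_k$ be spaces of hypotheses $\mathcal X\to\{\pm1\}$, each of finite VC dimension. The target $h^*$ is an arbitrary measurable function into $\{\pm1\}$. We write $\langle g,h\rangle=\mathbb E_{x\sim\mathcal D_X}[g(x)h(x)]$ and call $\langle h,h^*\rangle$ the *score* of $h$, so that
$$\mathrm{err}(h)=\mathbb P(h(x)\ne h^*(x))=\tfrac12\left(1-\langle h,h^*\rangle\right).$$
A hypothesis $h\in\mathcal C_i$ is *$\varepsilon$-good* for model $i$ if $\mathrm{err}(h)\le\inf_{g\in\mathcal C_i}\mathrm{err}(g)+\varepsilon$.

A learner knows $\mathcal D_X$, may use randomness, and adaptively queries labels from an unlimited supply of unlabeled examples. On a finite uniform pool, it can therefore query any point. We count queries and do not restrict computation. A *coalition* is a subset of $[k]=\{1,\dots,k\}$.

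**Definition 1** (Query complexity of a coalition, after [11])**.** *$\Lambda_{\varepsilon,\delta}(S)$ is the least $t$ for which some learner makes at most $t$ queries and has the following property. For every target and every $i\in S$, its output for model $i$ is $\varepsilon$-good with probability at least $1-\delta$.*

This function is monotone. It is also *subadditive*, meaning that $\Lambda(S\cup T)\le\Lambda(S)+\Lambda(T)$, because two learners can be run one after the other.

**Definition 2** (Stable prices)**.** *A vector $\pi\in\mathbb R_{\ge0}^k$ is stable if $\pi(T):=\sum_{i\in T}\pi_i\le\Lambda_{\varepsilon,\delta}(T)$ for every coalition $T$. Let $V_{\varepsilon,\delta}(S)$ be the maximum of $\pi(S)$ over stable $\pi$.*

Thus a bill of $t$ queries can be divided so that no coalition pays more than $a$ times its own cost if and only if $t\le a\,V_{\varepsilon,\delta}([k])$.

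A set function is *fractionally subadditive* if it is a maximum of nonnegative additive functions [8]. By definition, $V_{\varepsilon,\delta}$ is such a function and $V_{\varepsilon,\delta}\le\Lambda_{\varepsilon,\delta}$. Linear programming duality gives
$$V_{\varepsilon,\delta}(S)=\min\Big\{\sum_T\lambda_T\Lambda_{\varepsilon,\delta}(T)\ :\ \lambda\ge0,\ \sum_{T\ni i}\lambda_T\ge1\ \text{ for all } i\in S\Big\}.\tag{1}$$

### 3.2 Translating Stable Prices into a Joint Learner

The upper bound applies randomized rounding [16] to Eq. (1).

**Theorem 1.** *For every coalition $S$ and every $u>0$,*
$$\Lambda_{\varepsilon,\,\delta+(u+1)e^{-u}}(S)\le(u+1)\,V_{\varepsilon,\delta}(S).\tag{2}$$
*Consequently, as $\kappa=\min\{k,1/\delta\}\to\infty$,*
$$\Lambda_{\varepsilon,2\delta}([k])\le(1+o(1))\ln\kappa\cdot V_{\varepsilon,\delta}([k]).\tag{3}$$

*Proof.* Let $\lambda$ attain the minimum $V$ in Eq. (1). Select each coalition $T$ independently with probability $1-e^{-u\lambda_T}\le u\lambda_T$. The total cost $Z$ of the selected coalitions has mean at most $uV$. By Markov's inequality, $Z\le(u+1)V$ with probability at least $1/(u+1)$.

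A given $i\in S$ lies in no selected coalition with probability at most $e^{-u}$. Conditioned on $Z\le(u+1)V$, this probability is at most $(u+1)e^{-u}$.

The joint learner draws the selection from this conditional distribution. It then runs an optimal learner for each selected coalition, using fresh randomness. Each model takes its output from the first selected coalition that contains it. This proves Eq. (2).

For Eq. (3), choose $u$ with $(u+1)e^{-u}=\delta$, so that $u+1=(1+o(1))\ln(1/\delta)$. Alternatively, every fractional cover of $k$ elements can be replaced by an integral cover of at most $1+\ln k$ times its cost [5]. Subadditivity then gives $\Lambda_{\varepsilon,\delta}([k])\le(1+\ln k)V_{\varepsilon,\delta}([k])$. Take the better of the two bounds. □

**Remark 1.** The proof uses the learners as black boxes. It also applies when the target is promised to lie in a given class, as in the realizable case of [11].

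## 4 Possible Cost Functions

We now show that monotonicity and subadditivity are the only constraints at high confidence. Call $f:2^{[k]}\to\mathbb Z_{\ge0}$ *admissible* if it is monotone, subadditive, and zero exactly at $\emptyset$. Integrality costs nothing here, since scaling a function and rounding it up preserves these properties.

**Theorem 2.** *Let $f$ be admissible and $\eta\in(0,1/2)$. There are a finite uniform pool, spaces $\mathcal C_1,\dots,\mathcal C_k$, an accuracy $\varepsilon>0$, an integer $N$ and a random target with the following properties.*

*(a) For every $S$, some deterministic learner with $Nf(S)$ queries gives $\varepsilon$-good outputs to all models in $S$, for every target.*

*(b) Run any learner with budget $t$ on the random target, and let $R$ be the set of models that receive $\varepsilon$-good outputs. Then $t\ge(1-\eta)Nf(R)$ with probability at least $1-\eta$.*

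*In particular, $(1-\eta)Nf\le\Lambda_{\varepsilon,\delta}\le Nf$ for all $\delta\le1/(2k)$.*

*Proof.* For nonempty $T$, put $n_T=Nf(T)$, and let $n=\sum_Tn_T$. The pool is the disjoint union of:

- a *block* $B_T$ of $n_T$ pairs of points, for each nonempty $T$;
- a *penalty set* $P_T$ of $n_T-1$ points, for each nonempty $T$;
- $M$ *keys*, each a set of $n$ points.

We identify a hypothesis with its set of positive points. A *global* hypothesis consists of one key and one point from every pair. A *$T$-local* hypothesis consists of $P_T$ and one point from every pair of $B_T$. The space $\mathcal C_i$ contains all global hypotheses and all $T$-local hypotheses with $i\in T$.

Define the *gain* $G(h)=|h\cap h^*|-|h\setminus h^*|$, so that $\mathrm{err}(h)=(|h^*|-G(h))/|\mathcal X|$. Set $\varepsilon=(2n-1)/|\mathcal X|$. A hypothesis is then $\varepsilon$-good exactly when its gain is within $2n-1$ of the best gain in its space.

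(a) Query the first point of every pair of $B_S$. Choose that point if it is positive, and its partner otherwise. Give the resulting $S$-local hypothesis to every model in $S$.

Suppose that $b$ pairs of $B_S$ contain no positive point. The output has gain at least $(n_S-2b)-(n_S-1)=1-2b$. A global or $S$-local hypothesis has gain at most $2n-2b$. A $T$-local hypothesis with $T\ne S$ has gain at most $2n_T\le2n-2n_S\le2n-2b$. Hence the output is $\varepsilon$-good.

(b) Let the target be a uniformly random global hypothesis. The best gain in each space is $2n$, so a good output needs gain at least $1$. We may assume $t\le n$, since $Nf(R)\le n$.

Consider the run of the learner on the target with its key removed. Its queries and outputs meet at most $n+k$ keys, and this run is independent of the true key. With probability at least $1-(n+k)/M$, the true run is therefore identical and no output contains the true key.

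A global hypothesis with a wrong key has gain at most $0$. A $T$-local hypothesis with $b'$ wrong choices has gain $1-2b'$. So every good output is $T$-local for some $T$ and is correct on all pairs of $B_T$.

Given the transcript and the learner's randomness, the pairs in which no point was queried are independent and uniform. Except with probability $k2^{-\eta N}$, every such block $B_T$ therefore has at most $\eta N$ untouched pairs, and so received at least $(1-\eta)Nf(T)$ queries. These sets $T$ cover $R$, and their blocks are disjoint. Monotonicity and subadditivity give $t\ge(1-\eta)Nf(R)$. Choose $N$, and then $M$, so that the two exceptional probabilities sum to at most $\eta$.

Finally, if $\delta\le1/(2k)$, a learner for $S$ has $R\supseteq S$ with probability at least $1/2$. This event intersects the event in (b), which proves the last claim. □

At constant confidence, Theorem 1 imposes a further constraint. Theorem 2 shows that it is the only one, up to constant factors.

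**Corollary 1.** *For every instance, some fractionally subadditive $g$ satisfies $\frac14\Lambda_{\varepsilon,1/2}\le g\le\Lambda_{\varepsilon,1/4}$. Conversely, for every admissible fractionally subadditive $f$, there are an instance and an integer $N$ with $\frac13Nf\le\Lambda_{\varepsilon,\delta}\le Nf$ for all $\delta\le1/2$.*

*Proof.* For the first claim, take $g=V_{\varepsilon,1/4}$ and $u=3$ in Eq. (2), noting that $4e^{-3}<1/4$.

For the second, apply Theorem 2 with $\eta=0.1$, and let $\mathcal E$ be the event in (b). Given $S$, choose a nonnegative additive $a\le f$ with $a(S)=f(S)$. A learner for $S$ has $\mathbb P(\{i\in R\}\cap\mathcal E)\ge0.4$ for each $i\in S$. Hence $t\ge0.9N\,\mathbb E[a(R)\mathbb I[\mathcal E]]\ge0.36Nf(S)$. □

Any formula $\sum_x\max_{i\in S}s_i(x)$ with nonnegative scores, like the one used for regression in [10], is monotone and submodular in $S$. Such a formula says that an additional model costs less when more models are already present. For classification this can fail by a polynomial factor.

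**Corollary 2.** *Let $k=m^2$ and $\delta\le1/2$. There is an instance on which every monotone submodular $g\ge\Lambda_{\varepsilon,\delta}$ has $g(S)\ge\frac{\sqrt k}{6}\Lambda_{\varepsilon,\delta}(S)>0$ for some $S$.*

*Proof.* We use a standard example from the theory of valuations (cf. [1]). Split $[k]$ into groups $G_1,\dots,G_m$ of size $m$, and apply Corollary 1 to $f(S)=\max_j|S\cap G_j|$. Then $\bar g=3g/N\ge f$.

Build $S$ by adding one element from each group in turn. If $\bar g(S)<m/2$ before step $j$, then $\bar g(S\cup G_j)\ge m$ and submodularity give an element of $G_j$ that raises $\bar g$ by at least $1/2$, and we add that element. Otherwise we add any element of $G_j$. At the end, $g(S)\ge Nm/6$, while $f(S)=1$ gives $N/3\le\Lambda_{\varepsilon,\delta}(S)\le N$. □

**Remark 2.** Suppose Definition 1 required all outputs to be good *simultaneously* with probability $1-\delta$. Theorem 2 would then realize every admissible function already at $\delta=1/2$. The constraint in Corollary 1 thus comes from the per-model guarantee chosen in [11].

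## 5 A Lower Bound that Survives Relaxing the Accuracy

The construction in Theorem 2 depends on the exact value of $\varepsilon$: at accuracy $3\varepsilon$ it needs no queries at all. One might hope that a slightly less accurate joint learner avoids the logarithm in Theorem 1. It does not.

**Theorem 3.** *Fix $K\ge1$. For all $k$ and $\delta$ with $\kappa=\min\{k,1/\delta\}$ large enough, there are a finite uniform pool, spaces $\mathcal C_1,\dots,\mathcal C_k$ and $\varepsilon>0$ such that*
$$\Lambda_{K\varepsilon,2\delta}([k])\ge(1-o(1))\ln\kappa\cdot V_{\varepsilon,\delta}([k])>0,$$
*where $o(1)$ tends to zero as $\kappa\to\infty$.*

We will let each model be satisfied by the labels of any one of several blocks, so that serving a coalition becomes a set cover problem. The difficulty is that the target is arbitrary. It may make one block much more valuable than another and so remove the choice. Our construction ensures that a target can do this for only a few blocks, unless a cheaply learned hypothesis beats all the remaining ones.

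### 5.1 The Target Models

Let $A_1,\dots,A_r$ be subsets that cover $[k]$, with $r\ge2$. Let $\mathrm{cov}(S)$ be the least number of them needed to cover $S$. Fix $\eta\in(0,1/2)$ and put
$$J=r^2,\qquad\rho=\frac1J,\qquad\gamma=\frac{\eta}{16K},\qquad\ell=\frac{4\ln J}{\gamma^2},\qquad\varepsilon=4\gamma\rho.$$
We assume $\ell<r$. Let $T_1,\dots,T_J$ be a list that contains $r$ copies of each of $A_1,\dots,A_r$.

The pool is $\mathcal X=[J]\times\{\pm1\}^J\times[n]$, where $n$ will be taken large. The *block* $B_j$ consists of the points with first coordinate $j$. It has $N=2^Jn$ points and mass $\rho$. The *cell* $(b,c)$ consists of the $n$ points whose first two coordinates are $b$ and $c$. There are two kinds of hypotheses.

- A *coarse* hypothesis is constant on every cell.
- A hypothesis of *type $j$* is arbitrary on $B_j$, and equals $c_j$ on each cell $(b,c)$ with $b\ne j$.

The space $\mathcal C_i$ contains all coarse hypotheses and all hypotheses of type $j$ with $i\in T_j$.

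For a function $\theta$ from cells to $[-1,1]$, and a uniformly random cell $(b,c)$, define
$$\alpha(\theta)=\mathbb E|\theta(b,c)|,\qquad\beta_j(\theta)=\mathbb E\big[\theta(b,c)\,c_j\,\mathbb I[b\ne j]\big].$$
If $\theta$ lists the cell means of $h^*$, then the best coarse score is $\alpha(\theta)$ and the best score of type $j$ is $\rho+\beta_j(\theta)$. Call $j$ *special* for $\theta$ if $|\beta_j(\theta)|>\gamma(\alpha(\theta)+\rho)$.

Algorithm 1 is the learner for a coalition. Lemma 1 below, together with $\ell<r$, shows that its step 3 is always possible.

> **Algorithm 1** The learner for a coalition $S$
>
> 1. Sample each cell to obtain estimates $\hat\theta\in[-1,1]$ that, with probability at least $1-\delta$, are all within $\gamma\rho$ of the cell means.
> 2. Query all of $B_j$ for every $j$ that is special for $\hat\theta$.
> 3. For each set in a minimum cover of $S$, choose a copy $T_j$ with $j$ not special, and query all of $B_j$.
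> 4. Form the coarse candidate $\mathrm{sign}(\hat\theta)$, with estimated score $\alpha(\hat\theta)$. For each block $B_j$ read in steps 2 and 3, form the type-$j$ candidate that agrees with $h^*$ on $B_j$, with estimated score $\rho+\beta_j(\hat\theta)$.
> 5. Give each $i\in S$ the candidate of highest estimated score among the coarse one and those of types $j$ with $i\in T_j$.

### 5.2 Theoretical Analysis

The first lemma is a variant of the level-one inequality of Talagrand [17] and Chang [4].

**Lemma 1.** *For every $\theta$, at most $\ell$ indices are special.*

*Proof.* Suppose that $a\ge1$ indices are special, and let
$$Z(b,c)=\sum_{j\text{ special},\ j\ne b}\mathrm{sign}(\beta_j)\,c_j.$$
Then $|Z|\le a\le J$, and Hoeffding's inequality gives $\mathbb P(|Z|>2\sqrt{a\ln J})\le2J^{-2}$. Therefore
$$a\gamma(\alpha+\rho)\le\sum_{j\text{ special}}|\beta_j|=\mathbb E[\theta Z]\le2\alpha\sqrt{a\ln J}+2\rho\le2(\alpha+\rho)\sqrt{a\ln J}.$$
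This rearranges to $a\le\ell$. □

**Lemma 2.** *For $n$ large enough, $\Lambda_{\varepsilon,\delta}(S)\le N(\mathrm{cov}(S)+\ell+1)$ for every $S$.*

*Proof.* By Hoeffding's inequality, step 1 needs a number of queries that does not depend on $n$. This number is at most $N$ for large $n$. Steps 2 and 3 read at most $\ell+\mathrm{cov}(S)$ blocks.

Suppose that step 1 succeeds, and write $\hat\alpha=\alpha(\hat\theta)$ and $\hat\beta_j=\beta_j(\hat\theta)$. Fix $i\in S$. The best true score in $\mathcal C_i$ is at most $\gamma\rho$ plus the largest of $\hat\alpha$ and the numbers $\rho+\hat\beta_j$ with $i\in T_j$. Each candidate's true score is at least its estimate minus $\gamma\rho$.

It remains to compare the candidates with a type $j$ whose block was not read. Such a $j$ is not special.

- If $\hat\alpha\ge2\rho$, then $\rho+\hat\beta_j\le\frac12\hat\alpha+\frac32\gamma\hat\alpha\le\hat\alpha$. The coarse candidate's estimate is at least as high.
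- If $\hat\alpha<2\rho$, then $|\hat\beta_{j'}|\le3\gamma\rho$ for every $j'$ that is not special. Step 3 gave model $i$ a candidate of such a type, and its estimate is at least $\rho+\hat\beta_j-6\gamma\rho$.

In both cases the output's score is within $8\gamma\rho=2\varepsilon$ of the best in $\mathcal C_i$. So the output is $\varepsilon$-good. □

**Lemma 3.** *For $n$ large enough, $\Lambda_{K\varepsilon,1/(2k)}([k])\ge(1-\eta)N\,\mathrm{cov}([k])$.*

*Proof.* Draw all labels independently and uniformly, and run a learner that meets the stated guarantee. Consider three events.

1. All $k$ outputs are $K\varepsilon$-good. This has probability at least $1/2$.
2. Every cell mean has absolute value at most $\eta\rho/8$. This has probability tending to $1$ as $n\to\infty$.
3. For every output $h$ and every $j$, the sum of $h(x)h^*(x)$ over the unqueried points of $B_j$ is at most $\eta N/4$. Given the transcript and the learner's randomness, these labels are independent and uniform. So this event fails with probability at most $kJe^{-\eta^2N/32}$.

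For $n$ large, chosen independently of the learner, the three events occur together with positive probability. Suppose they do.

By the second event, $\alpha$ and all $|\beta_j|$ are at most $\eta\rho/8$. The best score in each $\mathcal C_i$ is thus at least $(1-\eta/8)\rho$. Since $2K\varepsilon=\eta\rho/2$, the output $h$ for model $i$ has score at least $(1-5\eta/8)\rho>\alpha$. It is therefore not coarse, and has some type $j$ with $i\in T_j$. Subtracting $\beta_j$ from its score gives
$$\sum_{x\in B_j}h(x)h^*(x)\ge(1-3\eta/4)N.$$
By the third event, at least $(1-\eta)N$ points of $B_j$ were queried. The sets $T_j$ obtained in this way cover $[k]$, so at least $\mathrm{cov}([k])$ blocks received this many queries. □

*Proof of Theorem 3.* Models with a single hypothesis affect neither side of the inequality. We may therefore replace $k$ by $\lfloor\kappa/4\rfloor$ and pad with such models. Then $2\delta\le1/(2k)$ and $\ln k=(1-o(1))\ln\kappa$.

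We use the usual random instance of set cover. Let $v=\lceil\ln k\rceil$ and $r=v^4$. Put each element of $[k]$ in each of $A_1,\dots,A_r$ independently with probability $1/v$. By the Chernoff bound, every element lies in at least $(1-v^{-1/2})r/v$ sets, except with probability $ke^{-v^2/2}=o(1)$.

Let $s=\lfloor(1-\eta)(v-1)\ln k\rfloor$. A fixed family of $s$ sets misses a given element with probability $(1-1/v)^s\ge k^{-(1-\eta)}$. It therefore covers $[k]$ with probability at most $\exp(-k^\eta)$. There are at most $2^r$ families, and $r=o(k^\eta)$. For large $k$, we can thus fix sets that satisfy both the degree bound and $\mathrm{cov}([k])>s$.

With $K$ and $\eta$ fixed, $\ell=O(\ln v)<r$, so the construction applies. Lemma 3 gives
$$\Lambda_{K\varepsilon,2\delta}([k])\ge(1-\eta)^2N(v-1)\ln k.\tag{4}$$

Now let $\pi$ be stable. Put $m=\lceil\sqrt{v\ell}\rceil$, so that $\ell+1=o(m)$ and $m=o(v)$. Let $S$ be the union of $m$ sets drawn independently and uniformly from $A_1,\dots,A_r$. Each model lies in $S$ with probability at least $(1-o(1))m/v$. By Lemma 2,
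$$(1-o(1))\frac mv\,\pi([k])\le\mathbb E\,\pi(S)\le N(m+\ell+1).$$
Hence $V_{\varepsilon,\delta}([k])\le(1+o(1))Nv$. This value is positive by Eq. (4) and Theorem 1. The ratio in the theorem is therefore at least $((1-\eta)^2-o(1))\ln\kappa$. Since $\eta$ was arbitrary, the claim follows. □

## 6 Distributions without Atoms

Section 5 relies on a hypothesis being able to fit every labeling of its block. This is impossible when the distribution has no atoms and the VC dimension is finite, because the target can look like pure noise. In that case we can average the query distributions of the coalitions, instead of sampling the coalitions. The proof combines a standard change of measure [14] with importance weighting [2], in the spirit of the experimental designs of [13].

**Theorem 4.** *Suppose that $\mathcal D_X$ has no atoms and that every $\mathcal C_i$ has VC dimension at most $d$, where $d\ge1$. For $\varepsilon\le1/2$ and $\delta\le1/64$,*
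$$\Lambda_{10\varepsilon,\delta}([k])\le C\left(1+\frac{d\ln(1/\varepsilon)}{\ln(1/\delta)}\right)V_{\varepsilon,\delta}([k]),$$
*where $C$ is an absolute constant. The bound is attained by a learner that chooses all its queries before seeing any label.*

*Proof.* Write $L=\ln(1/\delta)$ and $V=V_{\varepsilon,\delta}([k])$. Charging $\Lambda_{\varepsilon,\delta}(\{i\})$ to model $i$ and nothing to the others is stable. So either no model needs any query, or $V\ge1$. Assume the latter.

By Haussler's packing bound [9], each $\mathcal C_i$ has a finite subset $\mathcal G_i$ that approximates every member to within disagreement probability $\varepsilon$, with $\ln|\mathcal G_i|\le H=O(d\ln(1/\varepsilon))$. Partition $\mathcal X$ into finitely many cells $z$ on which all members of all $\mathcal G_i$ are constant. Let $p_z$ be the mass of $z$, and ignore cells of mass zero.

*Random targets.* Split each cell into $n$ parts of equal mass. Given numbers $\theta_z\in[-\frac12,\frac12]$, label the parts independently, with mean $\theta_z$ in cell $z$. Apply Hoeffding's inequality on a finite $\varepsilon/8$-cover of $\bigcup_i\mathcal C_i$. This shows that we can fix $n$ so that, for every $\theta$, with probability at least $1-\delta$,
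$$|\langle h,h^*\rangle-\langle h,\theta\rangle|\le\varepsilon\quad\text{for all }h\in\textstyle\bigcup_i\mathcal C_i.\tag{5}$$
Let $w_T(z)$ be the expected number of queries that an optimal learner for $T$ makes in $z$ when $\theta=0$. With $\lambda$ optimal in Eq. (1), put $w_z=\sum_T\lambda_Tw_T(z)$. Then $\sum_zw_z\le V$.

*The averaged design separates all pairs.* Fix $i$ and $g,g'\in\mathcal G_i$, and let $D$ be the set of cells where they differ. Let $\phi_z\in[0,\frac12]$ vanish outside $D$, and put $\Phi=\sum_zp_z\phi_z$. We claim that
$$\Phi>4\varepsilon\quad\Longrightarrow\quad\sum_zw_z\phi_z^2\ge L/4.\tag{6}$$

Take $T\ni i$, and let $\hat h$ be the output of its learner for model $i$. Under $\theta=\phi g$, goodness and Eq. (5) imply $\langle\hat h,\phi g\rangle\ge\Phi-4\varepsilon>0$. Under $\theta=\phi g'=-\phi g$, they imply $\langle\hat h,\phi g\rangle<0$. Each conclusion fails with probability at most $2\delta$ under its own $\theta$. Under $\theta=0$, at least one of them fails with probability at least $1/2$.

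By the data processing inequality, the Kullback–Leibler divergence of the run under $\theta=0$ from the run under that alternative is at least $\frac12\ln\frac1{8\delta}\ge L/4$. The first query to a part of cell $z$ contributes $-\frac12\ln(1-\phi_z^2)\le\phi_z^2$ to this divergence, and later queries to that part contribute nothing. Thus $\sum_zw_T(z)\phi_z^2\ge L/4$. Summing over $T\ni i$ with weights $\lambda_T$ proves Eq. (6).

Let $\tau=L/(10\varepsilon)$, and take $\phi_z=\frac12\min\{1,\tau p_z/w_z\}$ on $D$. If $\Phi>4\varepsilon$, scale $\phi$ down if necessary so that $4\varepsilon<\Phi<5\varepsilon$. Then $\sum_zw_z\phi_z^2\le\tau\Phi/2<L/4$, contradicting Eq. (6). So $\Phi\le4\varepsilon$. With $W=\{z:w_z\ge\tau p_z\}$, this gives
$$\sum_{z\in D\setminus W}p_z\le8\varepsilon,\qquad\sum_{z\in D\cap W}\frac{p_z^2}{w_z}\le\frac{8\varepsilon}{\tau}.\tag{7}$$

*The learner.* Perform $m=\lceil180(1+H/L)V\rceil$ independent trials. Each trial picks the cell $z\in W$ with probability $w_z/V$, and does nothing with the remaining probability. If it picks $z$, it queries a random example from that cell and gives it weight $Vp_z/w_z$. Model $i$ receives a minimizer of the weighted empirical error over $\mathcal G_i$.

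Fix any target and any $g,g'\in\mathcal G_i$. One trial gives an unbiased estimate of the difference between their errors on $W$. This estimate is at most $V/\tau$ in absolute value, and its second moment is at most $8V\varepsilon/\tau$ by Eq. (7). By Bernstein's inequality, the average falls more than $\varepsilon$ below its mean with probability at most
$$\exp\left(-\frac{m\varepsilon\tau}{18V}\right)\le e^{-H-L}.$$
Take $g'$ to be the best member of $\mathcal G_i$, and apply a union bound over $g$. With probability at least $1-\delta$, the output loses at most $\varepsilon$ to sampling, $8\varepsilon$ outside $W$, and $\varepsilon$ to the cover. □

For $\delta<1/2$, Theorem 1 gives the factor $O(L)$, which is a constant when $\delta>1/64$. Since $\min\{L,1+H/L\}\le1+\sqrt H$, we obtain a bound that depends on neither $k$ nor $\delta$.

**Corollary 3.** *For $\mathcal D_X$, $d$ and $\varepsilon$ as in Theorem 4, and for every $\delta<1/2$,*
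$$\Lambda_{10\varepsilon,2\delta}([k])\le O\big(\sqrt{d\ln(1/\varepsilon)}\big)\,V_{\varepsilon,\delta}([k]).$$

## 7 Conclusion

We have studied the query complexity of multiple target models as a function of the set of models served. It can be any monotone subadditive function at high confidence, and it is fractionally subadditive up to constants at constant per-model confidence. The worst-case overcharge needed to pay for the labels is $(1+o(1))\ln\min\{k,1/\delta\}$, and no constant relaxation of the accuracy lowers it.

Two questions remain open. We do not know whether Theorem 2 can be made insensitive to the accuracy, as Theorem 3 is. We also do not know whether the factor in Corollary 3 can be replaced by an absolute constant.
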